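\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\cV}{\mathcal V}
\newcommand{\AP}{\ensuremath{\mathsf{AllProbe}}\xspace}
\newcommand{\BP}{\ensuremath{\mathsf{BestProbe}}\xspace}
\newcommand{\MO}{\ensuremath{\mathsf{MaxOnly}}\xspace}
\newcommand{\CT}{\ensuremath{\mathsf{Contrast}}\xspace}
\DeclareMathOperator{\Bern}{Bernoulli}
\numberwithin{equation}{section}
\title{Bandits with Probing:\\Set Benchmarks and the Role of Spare Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A learner probes $k$ of $n$ arms in each round and is paid the highest probed reward. \citet{guan} determined its minimax regret against the best single arm. We strengthen the benchmark to the best \emph{set of $r$ arms}, which is also paid its maximum. For independent arms with all probed rewards observed, the minimax regret is $\Theta\bigl(\frac{n-k}{n}\min\{T,rn/k\}\bigr)$ for all $2r\le k<n$, with universal constants. For fixed $r$ this holds as soon as $k=r+1$, so the single-arm rate is attainable against the stronger benchmark. On arbitrary fixed arrays the same law holds once $k\gtrsim r^2\log(en/k)$, and for fixed $r$ block contrasts attain it. A logarithmic budget is necessary there for every fixed $r\ge2$.

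We also determine how many spare probes bounded regret requires without independence. The threshold for $k-r$ is $\Theta(\sqrt{r\log r})$, and below it the regret is $\Omega(\sqrt T)$. Finally, for independent arms and $r\ge2$, observing only the maximum forces $\Omega(\sqrt T)$ regret, while adding the winning label restores bounded regret when $k\ge2r$.
\end{abstract}
\noindent\textbf{Keywords:} probing, set benchmarks, minimax regret, approximate inclusion--exclusion

\section{Introduction}
In \emph{bandits with probing} \citep{bhaskara}, a learner tries up to $k$ of $n$ arms at once and keeps the best outcome. The main theorem of \citet{guan} shows that, against the best single arm, its minimax regret has order $\frac{n-k}{n}\min\{T,n/k\}$, both for independent arms and on fixed arrays. That benchmark stays the same as the budget grows, and a few complementary arms can earn several times as much as any one of them. We ask how strong a benchmark the learner can match while paying only for search.

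We compare the learner with the best fixed set of $r<k$ arms. For independent arms and $k\ge2r$, the minimax regret follows the \emph{set coverage law}
\[
 \Phi_{n,k,r}(T)=\frac{n-k}{n}\min\{T,rn/k\}.
\]
This is the cost of finding $r$ hidden arms, each of which shows itself about once in $r$ rounds. Treating every $r$-set as one arm in Guan's two-probe policy gives only $O(\binom nr)$.

\paragraph{Spare probes pay for relative errors.}
Our policy for independent arms plays the empirically best $r$-set. In alternate rounds it uses the remaining probes to improve on that set and to explore. The improvement collects a fixed fraction of the gain that any rival set offers, so gains need only be estimated to a fixed relative accuracy. A perturbation bound for product laws splits the remaining error into summable charges on individual arms, with no loss in $r$ (Section~\ref{sec:product}).

\paragraph{The role of dependence.}
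With dependent arms, a good set can be invisible until all its members are probed together. For fixed $k\ge2r$ the regret then grows as $n^r$. Additional probes discount this cost exponentially, which restores the set coverage law at logarithmic budgets (Section~\ref{sec:arrays}). When $k<2r$, two disjoint candidates cannot be probed together at all. Comparing them becomes a problem of approximate inclusion--exclusion, and bounded regret needs of order $\sqrt{r\log r}$ spare probes (Section~\ref{sec:spare}). Table~\ref{tab:rates} collects the rates.

\begin{table}[ht]
\centering\small
\caption{Regret against the best $r$-set, with $\Phi=\Phi_{n,k,r}(T)$. The first two rows are due to \citet{guan}; the others are proved here.}
\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
Reward model & Feedback & Range & Rate\\
\midrule
Independent & \MO & $r=1$ & $\Theta(\Phi)$\\
Fixed arrays & \CT{} / \AP & $r=1$ & $\Theta(\Phi)$\\
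\midrule
Independent & \AP & $k\ge2r$; or $k>r$ with $r$ fixed & $\Theta(\Phi)$\\
Fixed arrays & \AP & $k\gtrsim r^2\log(en/k)$ & $\Theta(\Phi)$\\
Fixed arrays & \CT & the same, with $r$ fixed & $\Theta(\Phi)$\\
Fixed arrays & \CT{} / \AP & fixed $k\ge2r$, $T\ge\binom nr$ & $\Theta(n^r)$\\
Joint i.i.d. & \AP & $k-r\le c\sqrt{r\log(2r)}$ & $\Omega_r(\sqrt T)$\\
Independent & \MO & $r\ge2$ & $\Omega_n(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest work is \citet{guan}. From it we take prefix charging, the use of fourth moments to sum excess errors, the mixed Tsallis sampler, uniform completion, and the search argument under erasures. \citet{falck} compete with the best $r$-set on fixed arrays. With full information and $k=r\lceil\log T\rceil^2$, they obtain regret $O(r\log T\log n)$; our budgets do not depend on $T$, and our regret is bounded in $T$. For independent arms and $k=r$, \citet{chen} give bounds of order $\sqrt{nrT\log T}$. \citet{streeter} and \citet{pasteris} compete with a $1-1/e$ fraction of the optimum. We use the greedy stages of the former and the independent draws of the latter.

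Sets hidden from their proper marginals appear in the lower bounds of \citet{simchowitz}, \citet{han}, and \citet{cesa}, and our $n^r$ bound uses the same device. Approximate inclusion--exclusion was developed by \citet{linial} and \citet{kahn}. The only nonstandard result that we use without proof is the degree bound of \citet{bcwz}, stated in Section~\ref{sec:spare}.

\section{Model and main results}
\label{sec:model}
Arm $i\in[n]$ has reward $x_{i,t}\in[0,1]$ in round $t$. Put $f_t(S)=\max_{i\in S}x_{i,t}$ and $f_t(\varnothing)=0$. Using past feedback and private randomness, the learner chooses a nonempty set $S_t$ of at most $k$ labels and receives $W_t=f_t(S_t)$. We call a policy \emph{anytime} when it is not told $T$.

\paragraph{Feedback.}
We use the four channels of \citet{guan}. Under \AP the learner sees $x_{i,t}$ for all $i\in S_t$. Under \BP it sees $W_t$ and the winning label $J_t$, with ties resolved in a fixed order. Under \MO it sees $W_t$ alone. Under \CT it splits $S_t$ in advance into two nonempty blocks $A,B$ and sees $f_t(B)-f_t(A)$; an unsplit action returns zero. Each channel can be computed from \AP.

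\paragraph{Rewards and regret.}
For i.i.d.\ reward vectors, put $\mu(S)=\E f_t(S)$. The regrets for i.i.d.\ vectors and for a fixed array are, respectively,
\[
 T\max_{|Q|=r}\mu(Q)-\E\sum_{t\le T}W_t,\qquad
 \max_{|Q|=r}\sum_{t\le T}f_t(Q)-\E\sum_{t\le T}W_t.
\]
For a channel $\mathsf F$, let $\cV_T^{\mathsf F}\le\cV_T^{\mathsf F,\mathrm{joint}}\le\cV_T^{\mathsf F,\mathrm{seq}}$ be the minimax regrets over product laws, joint laws, and fixed arrays. Throughout, $1\le r<k<n$ and $n\ge2r$. We write $s=k-r$ for the number of \emph{spare probes}, $\delta=(n-k)/n$, and $\Phi=\delta\min\{T,rn/k\}$. The letter $Q$ denotes an optimal $r$-set.

\begin{theorem}[The set coverage law]
\label{thm:main}
There is a universal constant $C$ such that, for independent arms,
\begin{equation}
 \tfrac1{16}\Phi\le\cV_T^{\AP}\le C\Bigl(\frac{k}{k-r}\Bigr)^2\Phi.
 \label{eq:product}
\end{equation}
For fixed arrays and $k\ge2r$, with $\Xi=(Cn/k)^{r-1}e^{-k/(Cr)}$,
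\begin{equation}
 \cV_T^{\AP,\mathrm{seq}}\le C(1+\Xi)\Phi,\qquad
 \cV_T^{\CT,\mathrm{seq}}\le C(r^3+\Xi)\Phi.
 \label{eq:arrays}
\end{equation}
Anytime policies achieve all three upper bounds. Conversely, for $T\ge\binom nr$,
\begin{equation}
 \cV_T^{\AP,\mathrm{joint}}\ge\frac1{2r}(n/k)^{r-1}2^{-k}\,\Phi.
 \label{eq:parity}
\end{equation}
\end{theorem}

The lower bound $\Phi/16$ passes to every channel and reward class above. We have $\Xi\le1$ whenever $k\ge Cr(r-1)\log(Cn/k)$. In particular, the case $r=1$ recovers the \AP and \CT parts of Guan's theorem up to constants. For fixed $r\ge2$, \eqref{eq:parity} shows that the law on arrays requires $k=\Omega(\log(n/k))$. The \MO part of Guan's theorem is false for $r\ge2$ (Proposition~\ref{prop:labels}). We do not claim that the factors $(k/s)^2$ and $r^3$, or the dependence of $\Xi$ on $r$, are optimal. Our policies enumerate $r$-sets.

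\paragraph{The coverage lower bound.}
Place $r$ tokens at independent uniform labels $q_1,\ldots,q_r$. In each round, each token fires independently with probability $1/(2r)$. An arm pays one if a token on it fires, and zero otherwise. Given the locations, the arms are independent and $Q$ always earns the overall maximum. A given token is the only one to fire with probability at least $1/(4r)$. Round $t$ therefore costs at least $(4r)^{-1}\sum_a\Prb(q_a\notin S_t)$.

Fix all randomness except $q_a$, and run the policy with token $a$ removed. Suppose the token fires $N$ times before round $t$. If $q_a$ avoids the actions of this run in those $N$ rounds and in round $t$, then the true run takes the same actions and misses $q_a$. Hence
\[
 \Prb(q_a\notin S_t)\ge\E(\delta-kN/n)_+,\qquad \E N=(t-1)/(2r).
\]
Let $t-1\le rn/(2k)$. If $k\le n/2$, the right side is at least $\delta-1/4\ge\delta/2$. Otherwise it is at least $\delta\Prb(N=0)\ge\delta/2$. At least $\min\{T,rn/(2k)\}$ rounds thus cost $\delta/8$ each, which gives $\Phi/16$.

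\paragraph{The parity lower bound.}
Choose $Q$ uniformly, and let the rewards be fair bits conditioned to have odd sum on $Q$. Then $f_t(Q)=1$. An action that does not contain $Q$ sees independent fair bits and costs at least $2^{-k}$. Couple the run with one on independent fair bits until an action contains $Q$. With $x=\binom nr/\binom kr\ge(n/k)^r$, this happens by round $t$ with probability at most $t/x$. For $T\ge x$ the regret is at least
\[
 2^{-k}\sum_{t\ge1}(1-t/x)_+\ge2^{-k-1}(x-1)\ge2^{-k-1}(n/k)^{r-1}\frac{n-k}{k},
\]
which proves \eqref{eq:parity}.

\paragraph{Few spare probes.}
By \eqref{eq:product}, one spare probe gives bounded regret for independent arms. Dependent arms need more.

\begin{theorem}[The spare-probe threshold]
\label{thm:spare}
There are universal constants $c,C>0$ with the following properties. If $s\ge C\sqrt{r\log(2r)}$, then $\sup_T\cV_T^{\AP,\mathrm{seq}}<\infty$, by an anytime policy. If $s\le c\sqrt{r\log(2r)}$, then $\cV_T^{\AP,\mathrm{joint}}\ge c_r\sqrt T$ for all $T$, where $c_r>0$ depends only on $r$.
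\end{theorem}

Section~\ref{sec:product} proves the upper bound in \eqref{eq:product}, Section~\ref{sec:arrays} proves \eqref{eq:arrays}, and Section~\ref{sec:spare} proves Theorem~\ref{thm:spare}. Section~\ref{sec:labels} treats the two remaining channels.

\section{Learning sets from empirical marginals}
\label{sec:product}
We first consider $m$ independent arms and a budget $r+u\le m$, where $1\le u\le r$. Grouping and completion then handle every budget.

\subsection{Gains under a perturbed product law}
Let $p_i(z)=\Prb(x_{i,t}>z)$. The \emph{gain} of $B$ over $A$ is
\begin{equation}
 G(A,B)=\E\bigl(f_t(B)-f_t(A)\bigr)_+
 =\int_0^1\prod_{i\in A}(1-p_i(z))\Bigl(1-\prod_{i\in B\setminus A}(1-p_i(z))\Bigr)dz.
 \label{eq:gain}
\end{equation}
Hats denote the same quantities for a second product law. Fix $0<\varepsilon\le1$. For $p,\hat p\in[0,1]$, put $d=|\hat p-p|$ and $v=p(1-p)$, and define
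\[
 \psi(p,\hat p)=d\min\{1,(d/(\varepsilon v))^3\},\qquad
 e_i=\int_0^1\psi(p_i(z),\hat p_i(z))\,dz,
\]
with $\psi=d$ when $v=0$.

\begin{lemma}[Relative stability of gains]
\label{lem:stable}
For all sets $A,B$, whatever their sizes,
\[
 G(A,B)\le e^\varepsilon\Bigl(\widehat G(A,B)+80\sum_{i\in A\cup B}e_i\Bigr).
\]
The inequality also holds with $G$ and $\widehat G$ exchanged and the same $e_i$.
\end{lemma}
\begin{proof}
Fix $z$, and let $\pi_i=(1-\tau)p_i+\tau\hat p_i$ for $\tau\in[0,1]$. Let $g(\tau)$ be the integrand of \eqref{eq:gain} at $\pi$, let $w_i$ be the absolute value of its derivative in $\pi_i$, and put $H=\sum_{i\in A}\pi_i$. For $i\in A$ we have $(1-\pi_i)w_i=g$. Also $\sum_{i\in B\setminus A}\pi_iw_i\le g$, because the sum is the probability that no arm of $A$ and exactly one arm of $B\setminus A$ exceeds $z$. Using $1-\pi_j\le e^{-\pi_j}$ for the second bound,
\[
 \sum_i\pi_i(1-\pi_i)w_i\le(1+H)g,\qquad w_i\le e^{1-H}.
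\]
If $d_i\le\varepsilon v_i/(2+2H)$, then $\pi_i(1-\pi_i)\ge v_i-d_i\ge v_i/2$, and so $d_i\le\varepsilon\pi_i(1-\pi_i)/(1+H)$. Otherwise
\[
 d_iw_i\le8(1+H)^3e^{1-H}\psi(p_i,\hat p_i)\le80\,\psi(p_i,\hat p_i).
\]
Therefore $|g'|\le\sum_id_iw_i\le\varepsilon g+80\sum_{i\in A\cup B}\psi(p_i,\hat p_i)$. Apply Gr\"onwall's inequality in either direction and integrate over $z$.
\end{proof}

Let $e_{i,N}$ be the value of $e_i$ for the empirical law of the first $N$ samples of arm $i$, taken to be a point mass at zero when $N=0$. Appendix~\ref{app:budget} shows that
\begin{equation}
 \sum_{N\ge0}\E e_{i,N}\le8/\varepsilon.
 \label{eq:budget}
\end{equation}

\subsection{A two-round greedy rule}
From now on, hats refer to the product of the current empirical laws. The policy repeats the following \emph{packet}.
\begin{enumerate}
\item Choose an $r$-set $A$ maximizing $\hat\mu(A)$, and a $u$-set $B$ maximizing $\widehat G(A,B)$.
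\item Draw a uniformly random $u$-set $V$. Probe $A\cup B$, and in the next round $A\cup V$.
\item For each arm in $A\cup B\cup V$, record its first observation in this packet.
\end{enumerate}

\begin{theorem}[Greedy guarantee]
\label{thm:greedy}
At every horizon, this policy has regret at most $40000(r/u)^2m$.
\end{theorem}
\begin{proof}
Take $\varepsilon=u/(5r)\le1/5$, so that $2(e^{2\varepsilon}-1)\le u/r$. At the start of a packet, put $a=G(A,Q)$, $b=G(Q,A)$, and $h=G(A,B)$. Since $\mu(Q)-\mu(A)=a-b$, the packet has conditional regret at most $2(a-b)-h$.

The choice of $A$ gives $\hat b\ge\hat a$. A random $u$-subset of $Q$ contains the winner of $Q$ with probability $u/r$, so the choice of $B$ gives $\hat h\ge(u/r)\hat a$. With $\mathcal E=80\sum_{i\in A\cup B\cup Q}e_i$, Lemma~\ref{lem:stable} yields
\[
 2(a-b)-h\le e^{-\varepsilon}\hat a\,\bigl(2e^{2\varepsilon}-2-u/r\bigr)+(2e^\varepsilon+3)\mathcal E\le6\mathcal E.
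\]

We sum these errors by prefix charging \citep[Section~3.4]{guan}. The recorded observations of arm $i$ are successive entries of an i.i.d.\ sequence. Packets that record arm $i$ start at distinct sample counts. By \eqref{eq:budget}, the sum of $e_i$ over those packets has mean at most $8/\varepsilon$. An arm in $A\cup B$ is always recorded, and every arm is recorded with conditional probability at least $u/m$. The complete packets therefore cost at most
\[
 480\cdot\frac8\varepsilon\Bigl(m+\frac{rm}u\Bigr)\le38400(r/u)^2m.
\]
An unfinished packet adds at most one.
\end{proof}

\subsection{Completion for every budget}
To \emph{complete} a set, add uniformly random new labels until it has size $k$.

\begin{lemma}[Completion scales regret]
\label{lem:complete}
Let $|U|\le\kappa\le k$, and let $S$ be the completion of $U$. For every reward vector,
\[
 f_t(Q)-\E f_t(S)\le\rho\,\bigl(f_t(Q)-f_t(U)\bigr),\qquad \rho=\frac{n-k}{n-\kappa}.
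\]
\end{lemma}
\begin{proof}
The overall winner is omitted with probability at most $\rho$. Hence $\E f_t(S)\ge\rho f_t(U)+(1-\rho)f_t([n])$, and $f_t([n])\ge f_t(Q)$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:product}]
Let $\kappa=r+\lceil s/2\rceil$. Then $n-\kappa\ge(n-r)/2\ge n/4$, so $\rho\le4\delta$. If $\kappa\le2r$, run the greedy policy with $m=n$ and $u=\lceil s/2\rceil$. Otherwise let $g=\lfloor\kappa/(2r)\rfloor\ge k/(8r)$, and split the labels into $m=\lceil n/g\rceil$ groups of size at most $g$. Here $2r\le m\le16rn/k$. The group maxima are independent and some $r$ groups cover $Q$, so we may run the policy on the groups with $u=r$.

In both cases the actions have at most $\kappa$ labels and $(r/u)^2m\le16(k/s)^2rn/k$. Complete each action and ignore the added observations. By Theorem~\ref{thm:greedy} and Lemma~\ref{lem:complete}, the regret is at most $4\delta\min\{T,640000(k/s)^2rn/k\}$.
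\end{proof}

\section{Extra probes discount the search over sets}
\label{sec:arrays}
Fix an array and let $k\ge2r$. A first learner searches over sets and has bounded regret of order $(n/k)^r$ for fixed $r$. The other probes recover all but an exponentially small fraction of what it misses.

\subsection{A learner for signed signals}
We need the contrast update of \citet[Section~5]{guan} for general signals; it builds on \citet{zimmert} and \citet{rouyer}. The learner has a menu of $M$ items and parameters $\Lambda>0$ and $0<\theta\le1$. It keeps distributions $p_t$ and $q_t\ge p_t/2$, draws $B_t\sim q_t$, and receives a signal $Y_t$ with $|Y_t|\le\Lambda$. Let $y_t(B)$ and $\nu_t(B)$ be the means of $Y_t$ and $|Y_t|$ given the past and $B_t=B$.

\begin{lemma}[Signed learner]
\label{lem:signed}
The update in Appendix~\ref{app:mirror} ensures, for every item $B$,
\[
 \E\sum_{t\le T}\bigl(y_t(B)-\langle p_t,y_t\rangle\bigr)
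 \le\frac{8\Lambda M}\theta+\theta\,\E\sum_{t\le T}\langle p_t,\nu_t\rangle.
\]
\end{lemma}

\subsection{Greedy stages from one contrast per round}
\label{sec:stages}
As in \citet{streeter}, we arrange learners in stages $\ell=0,\ldots,L$. Stage $\ell$ splits the labels into $\lceil n/g_\ell\rceil$ groups of size at most $g_\ell$, and is measured with probability $w_\ell$. The menu of stage $0$ consists of all unions of $r$ of its groups. The menu of a later stage consists of its single groups. Write $M_\ell$ for the menu sizes.

If $k<32r$, take $L=0$ and $g_0=w_0=1$. Otherwise take $L=\lfloor k/16\rfloor$, $g_0=\lfloor k/(8r)\rfloor$, $\lambda=1-1/(6r)$, and
\[
 w_\ell=\frac{\lambda^{L-\ell}}{12r},\quad g_\ell=\lceil kw_\ell/8\rceil\quad(\ell\ge1),
 \qquad w_0=1-\sum_{\ell\ge1}w_\ell\ge\frac12.
\]
In both cases stage $0$ has at most $32rn/k$ groups. Thus $M_0\le(32en/k)^r$, and $M_\ell\le16n/(kw_\ell)$ for $\ell\ge1$. Each stage runs a signed learner with $\Lambda=2/w_\ell$. We use $\theta_0=1/8$, and $\theta_\ell=1/(8r)$ for $\ell\ge1$.

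In each round, every stage independently draws $A_\ell$ from its $p_t$ and $B_\ell$ from its $q_t$. We probe the completion $S$ of the union of all these sets. If $k<32r$, the union has at most $2r$ labels, so Lemma~\ref{lem:complete} applies with $\rho\le(2r+1)\delta$. Otherwise it has at most $k/4+2(L+k/16)\le k/2$ labels, and $\rho\le2\delta$.

Put $U_\ell=A_0\cup\dots\cup A_\ell$ and $U_{-1}=\varnothing$. For a nonempty $U\subseteq S$, the positive part of the contrast between $U$ and $S\setminus U$ is $W_t-f_t(U)$. Select a stage $\ell$ with probability $w_\ell$. According to a fair coin, measure and give it one of the signals
\[
 \frac2{w_\ell}\bigl(W_t-f_t(U_\ell)\bigr),\qquad
 -\frac2{w_\ell}\bigl(W_t-f_t(U_{\ell-1}\cup B_\ell)\bigr).
\]
All other stages receive zero.

\begin{proof}[Proof of the \CT bound in \eqref{eq:arrays}]
Let $R$ be the regret, and put $\Delta_\ell=\E\sum_t(f_t(Q)-f_t(U_\ell))\ge R$. We may assume $R>0$. Write $\E_t$ for expectation given the past. At stage $\ell$,
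\[
 y_t(B)=\E_t[f_t(U_{\ell-1}\cup B)-f_t(U_\ell)],\qquad \langle p_t,y_t\rangle=0.
\]
If $B_\ell$ were drawn from $p_t$, it would be exchangeable with $A_\ell$, and $S$ depends on the two only through their union. Since $p_t\le2q_t$, it follows that
\[
 \langle p_t,\nu_t\rangle=2\sum_Bp_t(B)\,\E_t[W_t-f_t(U_\ell)\mid B_\ell=B]\le4\E_t[W_t-f_t(U_\ell)].
\]
The right side sums in expectation to $4(\Delta_\ell-R)\le4\Delta_\ell$. Lemma~\ref{lem:signed} gives, for every item $B$,
\[
 \E\sum_t[f_t(U_{\ell-1}\cup B)-f_t(U_\ell)]\le\frac{16M_\ell}{w_\ell\theta_\ell}+4\theta_\ell\Delta_\ell.
\]
At stage $0$, choose $B\supseteq Q$ to obtain
\begin{equation}
 R\le\Delta_0\le512M_0.
 \label{eq:stagezero}
\end{equation}
If $k<32r$, then $R\le3r\delta\min\{T,512M_0\}\le C\Xi\Phi$ for large $C$, because $r\le2^{r-1}$. This proves both parts of \eqref{eq:arrays} in that range.

Now let $k\ge32r$ and $\ell\ge1$. Average over the groups $B$ containing the $r$ members of $Q$, counted with repetition. The average of $f_t(U_{\ell-1}\cup B)-f_t(U_{\ell-1})$ is at least $(f_t(Q)-f_t(U_{\ell-1}))/r$. Hence
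\[
 \Delta_\ell-\Bigl(1-\frac1r\Bigr)\Delta_{\ell-1}\le\frac{128rM_\ell}{w_\ell}+\frac{\Delta_\ell}{2r},
 \quad\text{and so}\quad
 \Delta_\ell\le\Bigl(1-\frac1{2r}\Bigr)\Delta_{\ell-1}+\frac{256rM_\ell}{w_\ell}.
\]
The last term is $O(\lambda^{-2(L-\ell)}r^3n/k)$, while $1-1/(2r)\le\lambda^3$ and $\sum_j\lambda^j=6r$. As $L\ge k/32$, unrolling gives
\[
 \Delta_L\le512M_0e^{-k/(64r)}+O(r^4n/k).
\]
Lemma~\ref{lem:complete} gives $R\le2\delta\min\{T,\Delta_L\}\le C(r^3+\Xi)\Phi$.
\end{proof}

\subsection{Winning margins give the sharp dependence on $r$}
Under \AP, a single distribution can replace all the later stages.

\begin{lemma}[Approximation at coverage cost]
\label{lem:margin}
Let $K\ge6r$ and $\varepsilon=e^{-K/(6r)}$. An anytime \AP policy with $K+1$ probes earns in expectation at least $(1-\varepsilon)\sum_tf_t(Q)-6rn/K$, for every fixed array and every $r$-set $Q$.
\end{lemma}
\begin{proof}
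Start from the uniform distribution $p_1$. In each round, probe independent draws $I_0,\ldots,I_K\sim p_t$, and set
\[
 g_{t,i}=\frac1{2p_{t,i}}\sum_{a=0}^K\ind\{I_a=i\}\Bigl(x_{i,t}-\max_{b\ne a}x_{I_b,t}\Bigr)_+.
\]
At most one draw has a positive margin, so $0\le p_{t,i}g_{t,i}\le1/2$. Updating by log-barrier mirror ascent \citep{foster} gives, for every label $j$,
\begin{equation}
 \sum_tg_{t,j}\le2n\log2+3\sum_t\langle p_t,g_t\rangle
 \label{eq:barrier}
\end{equation}
(Appendix~\ref{app:mirror}). Let $Z_t$ be the maximum reward of $K$ of the draws, and put $h_{t,i}=\E_t(x_{i,t}-Z_t)_+$. Then $\E_tg_{t,i}=(K+1)h_{t,i}/2$. With $\pi(z)=\sum_ip_{t,i}\ind\{x_{i,t}>z\}$, we have $\langle p_t,h_t\rangle=\int_0^1\pi(1-\pi)^Kdz$, and
\begin{align*}
 a_t&:=\E_t(f_t(Q)-Z_t)_+=\int_0^{f_t(Q)}(1-\pi)^Kdz,\\
 b_t&:=\E_t(Z_t-f_t(Q))_+=\int_{f_t(Q)}^1\bigl(1-(1-\pi)^K\bigr)dz.
\end{align*}
Since $a_t\le\sum_{j\in Q}h_{t,j}$, summing \eqref{eq:barrier} over $Q$ yields
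\[
 \E\sum_ta_t\le3r\,\E\sum_t\langle p_t,h_t\rangle+3rn/K.
\]
For $z\ge f_t(Q)$, use $6r\pi(1-\pi)^K\le K\pi(1-\pi)^{K-1}\le1-(1-\pi)^K$. For $z<f_t(Q)$, use $(6r\pi-1)(1-\pi)^K\le\varepsilon$; indeed, when $v=6r\pi-1\ge0$, the left side is at most $ve^{-v}\varepsilon$. Together these give $6r\langle p_t,h_t\rangle\le a_t+b_t+\varepsilon f_t(Q)$. Consequently $\E\sum_t(a_t-b_t)\le\varepsilon\sum_tf_t(Q)+6rn/K$, and $a_t-b_t=f_t(Q)-\E_tZ_t$.
\end{proof}

\begin{proof}[Proof of the \AP bound in \eqref{eq:arrays}]
Let $k\ge32r$. Run stage $0$ alone, with $w_0=1$ and no completion. It uses at most $k/4$ labels. Let $c_t$ be its payoff. The proof of \eqref{eq:stagezero} is unchanged and gives $\E\sum_t(f_t(Q)-c_t)\le512M_0$.

Condition on this run, and apply Lemma~\ref{lem:margin} to the residual array $(x_{i,t}-c_t)_+$, with $K=\lfloor k/4\rfloor-1\ge3k/16\ge6r$. The union of the two actions earns $c_t$ plus the residual payoff, and $Q$ has residual value at least $f_t(Q)-c_t$. The regret of the union is therefore at most
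\[
 \varepsilon\,\E\sum_t(f_t(Q)-c_t)+6rn/K\le512M_0e^{-k/(32r)}+32rn/k.
\]
It is also at most $T$. The union has at most $k/2$ labels, so completion multiplies these bounds by at most $2\delta$.
\end{proof}

\section{The number of spare probes}
\label{sec:spare}
For $2^{-r}\le\alpha\le1/3$, the least degree of a real polynomial that is within $\alpha$ of $\mathrm{OR}$ everywhere on $\{0,1\}^r$ is
\begin{equation}
 \Theta\bigl(\sqrt{r\log(1/\alpha)}\bigr)
 \label{eq:degree}
\end{equation}
(\citealp{bcwz}; see also \citealp[Theorem~1]{dewolf}). One spare probe can collect a $1/r$ share of a rival set's gain. Gains must therefore be measured to relative accuracy about $1/r$, and \eqref{eq:degree} gives the number of probes this takes.

\subsection{Comparing sets without leaving the anchor}
\label{sec:counter}
Let $\alpha=1/(64r)$. Suppose that a polynomial $P$ of degree at most $s$ has $P(0)=0$ and $|P(y)-1|\le\alpha$ for all nonzero $y\in\{0,1\}^r$. If $s\ge r$, we can take $P=\mathrm{OR}$. Such a $P$ also exists when $s\ge C\sqrt{r\log(2r)}$. For bounded $r$ this is the previous case; otherwise apply \eqref{eq:degree} with error $\alpha/2$ and subtract the constant term.

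Expanding in the variables $1-y_i$ gives $P(y)=\sum_{I\in\mathcal I}c_I\max_{i\in I}y_i$, where $\mathcal I$ consists of the nonempty subsets of $[r]$ of size at most $s$. For an $r$-set $B$ listed in increasing order, let $B_I$ be its members in positions $I$. Then
\[
 H_t(A,B):=\sum_Ic_I\bigl(f_t(B_I)-f_t(A)\bigr)_+
 =\int_{f_t(A)}^1P\bigl((\ind\{x_{i,t}>z\})_{i\in B}\bigr)dz
\]
lies between $1-\alpha$ and $1+\alpha$ times $(f_t(B)-f_t(A))_+$.

\paragraph{The policy.}
We use regret matching \citep{hart} with nonnegative counters \citep{tammelin}, adding rounding and restarts to keep importance weights bounded. Put
\[
 M=\binom nr,\qquad K=160M^2n,\qquad
 \eta=M\bigl(2M|\mathcal I|(1+K)\max_I|c_I|\bigr)^{-2}.
\]
Each $r$-set $A$ has a counter $N_A$, initially zero. Let $p_A$ be proportional to $\lfloor N_A\rfloor$; if all floors vanish, let $p$ be a fixed point mass. Draw an \emph{anchor} $A=A_t\sim p$ and toss a fair coin.

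On heads, draw an $r$-set $B$ and $I\in\mathcal I$ uniformly, probe $A\cup B_I$, and set
\[
 \xi_t=2M|\mathcal I|\,c_I\bigl(f_t(B_I)-f_t(A)\bigr)_+\Bigl(\be_B-\frac{p_B}{p_A}\be_A\Bigr),
\]
where $\be_B$ is a unit vector. Replace $N$ by $(N+\eta\xi_t)_+$, and reset it to zero if its $\ell_1$ norm exceeds $K$. Every positive $p_A$ is therefore at least $1/K$.

On tails, set $\xi_t=0$ and probe $A\cup\{j\}$. The label $j$ is drawn, independently of $A$, by a signed learner on $[n]$ with $\Lambda=2$ and $\theta=1$. Its signal is $2(x_{j,t}-f_t(A))_+$ on tails and zero on heads.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:spare}]
Define
\begin{gather*}
 a=\E\sum_t(f_t(Q)-f_t(A_t))_+,\qquad b=\E\sum_t(f_t(A_t)-f_t(Q))_+,\\
 \Gamma=\max_j\E\sum_t(x_{j,t}-f_t(A_t))_+,\qquad \Sigma=\E\sum_t(W_t-f_t(A_t)).
\end{gather*}
The regret is $a-b-\Sigma$, and $a\le r\Gamma$. The label learner has $\nu_t=y_t$, so Lemma~\ref{lem:signed} gives $\Gamma\le16n+2\E\sum_t\langle p_t,y_t\rangle$. Its probes add $\frac12\langle q_t,y_t\rangle\ge\frac14\langle p_t,y_t\rangle$ per round to $\Sigma$. Hence
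\begin{equation}
 \Sigma\ge\Gamma/8-2n.
 \label{eq:earn}
\end{equation}

We turn to the counters. For every $r$-set $B$,
\begin{equation}
 \E_t\xi_{t,B}=\sum_Ap_AH_t(A,B)-\ind\{p_B>0\}\sum_Ap_AH_t(B,A).
 \label{eq:drift}
\end{equation}
Let $\gamma_t=\sum_j(x_{j,t}-f_t(A_t))_+$, so that $\E\sum_t\gamma_t\le n\Gamma$. Because $\langle p,\xi_t\rangle=0$, only the fractional parts of the counters contribute to $\langle N,\xi_t\rangle$. By \eqref{eq:drift}, $\E_t\langle N,\xi_t\rangle\le2M\E_t\gamma_t$. The choice of $\eta$ gives $\eta\|\xi_t\|_2^2\le M\gamma_t$. Before any reset, a round thus raises $\|N\|_2^2$ by at most $5\eta M\E_t\gamma_t$ in conditional expectation.

The squared norms discarded at resets therefore have total mean at most $5\eta Mn\Gamma$. At a reset, $N_Q\le\|N\|_1^2/K\le M\|N\|_2^2/K$. The sum $\eta\sum_t\xi_{t,Q}$ is at most the final value of $N_Q$ plus its discarded values, so
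\[
 (1-\alpha)a-(1+\alpha)b\le\E\sum_t\xi_{t,Q}\le K/\eta+\Gamma/32,
\]
where the first inequality uses \eqref{eq:drift}. Adding $2\alpha a\le\Gamma/32$ and dividing by $1+\alpha$ gives
\begin{equation}
 a-b\le K/\eta+\Gamma/16.
 \label{eq:anchor}
\end{equation}
With \eqref{eq:earn}, the regret is at most $K/\eta+2n$.
\end{proof}

\subsection{Two sets hidden by matching marginals}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:spare}]
Let $1\le s\le c\sqrt{r\log(2r)}$. For small $c$, this forces $r$ to be large and $s/r\le r^{-1/3}$.

\emph{A separating vector.}
We claim that no univariate $P$ of degree at most $s$ has $P(0)=0$ and $|P(j)-1|\le sj/r$ for all $j\in[r]$. Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt r\rceil$, and put
\[
 F(j)=\frac{1-T_d(1-2j/r)}{2d^2j/r}.
\]
This is a polynomial of degree $d-1$, with $F(0)=1$ and $|F(j)|\le1/j$ on $[r]$. Given such a $P$, the polynomial $1-(1-P)F$, evaluated at the Hamming weight, would be within $r^{-1/3}$ of $\mathrm{OR}$. Its degree is at most $s+\sqrt r$, which contradicts \eqref{eq:degree} for small $c$.

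The subspace of vectors $(P(j))_{j\in[r]}$, for $\deg P\le s$ and $P(0)=0$, is thus disjoint from the box $\{v:|v_j-1|\le sj/r\}$. Strict separation gives a vector $\omega$ orthogonal to the subspace, with
\[
 \sum_j|\omega_j|=1,\qquad \beta:=\sum_j\omega_j-\sum_j|\omega_j|\frac{sj}r>0.
\]
Define measures $\omega^\pm$ on $\{0,1\}^r\setminus\{0\}$ by spreading mass $(\pm\omega_j)_+$ uniformly over the vectors of weight $j$. For a uniform vector of weight $j$, the probability of a given nonzero pattern on at most $s$ coordinates is a polynomial in $j$ of degree at most $s$ that vanishes at zero. Hence $\omega^+$ and $\omega^-$ give every such pattern equal mass.

\emph{Two environments.}
Fix disjoint $r$-sets $A,B$, and let all other arms pay zero. Put $\varepsilon=\beta4^{-r}/(8\sqrt T)$. Let $\mathsf U$ be uniform on the nonzero binary $r$-vectors, and let $\mathsf Z$ be the point mass at zero. In the first environment, $(x_A,x_B)$ has law
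\[
 (\tfrac12-\varepsilon)\,\mathsf Z\otimes\mathsf Z+\tfrac12\,\mathsf U\otimes\mathsf U
 +\varepsilon\,(\omega^+\otimes\mathsf Z+\mathsf Z\otimes\omega^-).
\]
In the second, $A$ and $B$ change roles. We measure costs against $A$ in the first environment and against $B$ in the second.

Suppose an action contains one of the two sets. It meets the other in positions $I$ with $|I|\le s$. Its two costs lie in $[-\varepsilon,\varepsilon]$, and their sum is
\[
 \varepsilon\Bigl(\sum_j\omega_j-(\omega^++\omega^-)\{y:y_I\ne0\}\Bigr)\ge\varepsilon\beta.
\]
An action containing neither set misses an outcome of $\mathsf U\otimes\mathsf U$. It costs at least $4^{-r}/2-\varepsilon\ge\varepsilon$ in both environments, and we lower these costs to $\varepsilon$.

Fix any action and an observed pattern. If the pattern vanishes on all of one set and is nonzero on the other, its two probabilities agree by the matching property. Every other pattern is zero or extends to an outcome of $\mathsf U\otimes\mathsf U$, so it has probability at least $4^{-r}/2$ in both environments. The two laws are within $2\varepsilon$ in $\ell_1$. The chi-square bound thus gives KL divergence at most $8\cdot4^r\varepsilon^2$ per round.

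By the chain rule and Pinsker's inequality, the transcripts are within $\beta/4$ in total variation. The two regrets therefore sum to at least $\varepsilon T(\beta-\beta/2)=\beta^24^{-r}\sqrt T/16$. Minimizing over the finitely many values of $s$ gives $c_r$.
\end{proof}

\section{Set benchmarks need the winning label}
\label{sec:labels}
For $r=1$, \MO and \BP have the same minimax order under independence. They separate at $r=2$.

\begin{proposition}[Maxima versus winners]
\label{prop:labels}
For independent arms and $r\ge2$, we have $\cV_T^{\MO}\ge\sqrt T/(40n^4)$. If $k\ge2r$, then $\sup_T\cV_T^{\BP}<\infty$.
\end{proposition}
\begin{proof}
\emph{Maxima.}
Let $\varepsilon=1/(10n^2\sqrt T)$. Under $P_0$, arm $1$ is $\Bern(1/2)$ and the others pay zero. Under $P_q$, for $q\ne1$, arm $q$ is changed to $\Bern(\varepsilon)$. All costs under $P_q$ are nonnegative. Omitting arm $1$ costs at least $1/4$, and omitting $q$ costs at least $\varepsilon/2$.

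Stop the run after $\lceil\sqrt T\rceil$ omissions of arm $1$, or at time $T$ if that comes first. A round contributes at most $\varepsilon^2$ to $\mathrm{KL}(P_0\Vert P_q)$ if it includes arm $1$, and at most $2\varepsilon$ otherwise. The stopped transcripts have divergence at most $5\varepsilon\sqrt T$, and hence total variation at most $1/(2n)$.

Let $E_q$ be the event that the stopped actions have total $P_q$-cost at least $\varepsilon T/(2n)$. Every action omits some label, so these events cover all transcripts. Some $q$ has $P_0(E_q)\ge1/n$. Then $P_q(E_q)\ge1/(2n)$, and the regret is at least $\varepsilon T/(4n^2)$.

\emph{Winners.}
We simulate the policy of Section~\ref{sec:counter} with $P=\mathrm{OR}$. Each of its steps probes a set $S\supseteq A_t$ and uses only $W_t-f_t(A_t)$. If $J_t\in A_t$, this quantity is zero. Otherwise, probe $A_t$ repeatedly until its winner loses to the pair $(W_t,J_t)$ under the tie order, and use the last value as $f_t(A_t)$. By independence, this value has the correct conditional law.

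Condition on the best value and label in $S\setminus A_t$, and let $\phi$ be the probability that this pair beats $A_t$. The repetitions start with probability $\phi$ and then have mean length $1/\phi$, as in geometric resampling \citep{neu}. A step therefore has at most one repetition in expectation.

Whether a step begins by physical time $T$ is known before that step. The proofs of Lemma~\ref{lem:signed}, \eqref{eq:earn}, and \eqref{eq:anchor} only telescope and sum one-step conditional expectations, so they remain valid for sums over these steps. Each repetition costs $\mu(Q)-\mu(A_t)\ge0$, so finishing the last step can only increase the regret. The total is at most $2(a-b)-\Sigma\le2K/\eta+2n$.
\end{proof}

This \BP bound is much larger than $\Phi$. We leave open whether winner feedback attains the set coverage law for $r\ge2$.

\appendix
\section{The cumulative error of one arm}
\label{app:budget}
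To prove \eqref{eq:budget}, it suffices to bound $\sum_N\E\psi(p,\hat p_N)$ at a fixed level $z$, where $\hat p_N$ is an average of $N$ independent $\Bern(p)$ variables. The term $N=0$ is at most one. If $v=0$, all other terms vanish. Otherwise put $N_0=\lceil1/(\varepsilon^2v)\rceil$ and $d_N=|\hat p_N-p|$. Then
\[
 \sum_{1\le N\le N_0}\E d_N\le\sum_{1\le N\le N_0}\sqrt{v/N}\le2\sqrt{vN_0}\le2/\varepsilon+1.
\]
For $N>N_0$ we have $Nv\ge1$, so $\E d_N^4\le3v^2/N^2+v/N^3\le4v^2/N^2$. Thus
\[
 \sum_{N>N_0}\frac{\E d_N^4}{(\varepsilon v)^3}\le\frac4{\varepsilon^3vN_0}\le\frac4\varepsilon.
\]
The total is at most $2+6/\varepsilon\le8/\varepsilon$.

\section{Two mirror updates}
\label{app:mirror}
Let $D$ be the Bregman divergence of a regularizer $\Psi$. Start from the uniform distribution $p_1$, and let $p_{t+1}$ maximize $\langle g_t,p\rangle-D(p,p_t)$ over the simplex. For both regularizers below, the iterates have positive coordinates. The three-point inequality gives, for every distribution $u$ with $D(u,p_1)<\infty$,
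\begin{equation}
 \sum_t\langle u-p_t,g_t\rangle\le D(u,p_1)+\sum_t\sup_{z>0}\{\langle z-p_t,g_t\rangle-D(z,p_t)\}.
 \label{eq:mirror}
\end{equation}
The supremum is over the positive orthant and separates over coordinates.

\begin{proof}[Proof of Lemma~\ref{lem:signed}]
Use $\Psi(p)=-2\sum_i\sqrt{p_i}$ and
\[
 q_{t,i}=\frac{p_{t,i}}2+\frac{\sqrt{p_{t,i}}}{2\sum_j\sqrt{p_{t,j}}},\qquad
 g_{t,i}=\eta\frac{\ind\{B_t=i\}Y_t}{q_{t,i}},\qquad
 \eta=\frac\theta{4\Lambda\sqrt M}.
\]
Since $q_i\ge\sqrt{p_i}/(2\sqrt M)$, we have $\sqrt{p_i}|g_i|\le1/2$. Coordinate $i$ contributes $p_i^{3/2}g_i^2/(1-\sqrt{p_i}g_i)\le2p_i^{3/2}g_i^2$ to the supremum. The conditional mean of the sum over $i$ is at most
\[
 2\eta^2\Lambda\sum_i\frac{p_i^{3/2}\nu_t(i)}{q_i}\le4\eta^2\Lambda\sqrt M\langle p_t,\nu_t\rangle=\eta\theta\langle p_t,\nu_t\rangle.
\]
Also $\E_tg_t=\eta y_t$ and $D(\be_B,p_1)\le2\sqrt M$. Take expectations in \eqref{eq:mirror} with $u=\be_B$ and divide by $\eta$.
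\end{proof}

\begin{proof}[Proof of \eqref{eq:barrier}]
Use $\Psi(p)=-\sum_i\log p_i$. For $0\le p_ig_i\le1/2$, coordinate $i$ contributes
\[
 -\log(1-p_ig_i)-p_ig_i\le(p_ig_i)^2\le p_ig_i/2
\]
to the supremum. Take $u=(\be_j+p_1)/2$. Then $D(u,p_1)=\sum_i\log(p_{1,i}/u_i)\le n\log2$, and $\langle u,g_t\rangle\ge g_{t,j}/2$ because $g_t\ge0$. Substituting in \eqref{eq:mirror} and doubling gives the claim.
\end{proof}
\end{document}
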